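# A curvature criterion for the inverse shape optimization problem and application to wings

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the graph of a smooth function $u$ over a bounded domain $\Omega\subset\mathbb R^n$, positive inside, zero on the boundary, and with slope bounded away from zero near the boundary. We ask whether a weight $\omega(x)>0$ and an exponent $\alpha$ exist for which it minimizes $\mathcal J=p^\alpha/\mathcal A$, where $p$ is the weighted area and $\mathcal A$ the weighted enclosed volume. Désidéri and Zolésio constructed such a weight for unimodal arcs ($n=1$). We first show that a stationary graph is the unique global minimizer, with an explicit remainder. Then we solve the inverse problem for $n=2$ and $\Omega$ simply connected: a locally Lipschitz weight exists if and only if the mean curvature $H$ satisfies $|H-\mathcal C|\le L|\nabla u|$ near the critical points, for some constants $\mathcal C$ and $L$. These points may be degenerate and infinite in number. The weight is unique up to a factor if and only if they form a set of zero length. The same holds for $n\ge3$ if the two largest Hessian eigenvalues have a negative sum at each critical point. For nondegenerate critical points, we also find the sharp Hölder exponent of the weight on simply connected planar domains, and a criterion for continuous weights on any domain in any dimension.

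**Keywords:** shape optimization, inverse problems, calculus of variations, weighted mean curvature, cohomological equation.

## 1. Motivation

Désidéri and Zolésio (2005) introduced the ratio $\mathcal J=p^\alpha/\mathcal A$ as a purely geometrical model of aerodynamic design. Their main result (Theorems 3.3, 5.1 and 5.2 there) is that a regular arc with a single, nondegenerate maximum is the unique minimizer of $\mathcal J$ for a suitable weight and exponent. The weight is obtained by a quadrature. Our purpose is *(i)* to pass from airfoils to surfaces, such as wings, *(ii)* to replace unimodality of the shape by a necessary and sufficient condition, and *(iii)* to determine the uniqueness and smoothness of the weight.

For a surface, the quadrature becomes a transport equation along the lines of steepest ascent, singular at every critical point. Such equations are classical in coefficient identification (Richter, 1981). For $\operatorname{div}(\sigma\nabla u)=0$, Briane, Milton and Treibergs (2014) treat fields without zeros. Briane (2014) relates the existence of a bounded $\sigma$ near a saddle to the boundedness of integrals along trajectories. De Leo (2011) studies the matching of solutions across separatrices for planar fields without zeros.

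Our main result, Theorem 5.1, shows that on a simply connected planar domain no condition along trajectories and no matching condition is needed: a pointwise inequality decides the question. The reason is that this inequality forces the ascent flow to contract areas. We have not found this criterion in the literature. The proof combines two known tools: the estimate of areas by compound matrices (Muldowney, 1990), and the integration of Cartan's formula along a flow, as in Harvey and Lawson (2001).

## 2. Variational problem and stationarity condition

Let $\Omega\subset\mathbb R^n$ be bounded, open and connected. A *weight* is a positive continuous function $\omega$ on $\Omega$. For $\alpha>0$ and $W_v=\sqrt{1+|\nabla v|^2}$, set

$$\boxed{p(v)=\int_\Omega\omega\,W_v\,dx,\qquad \mathcal A(v)=\int_\Omega\omega\,v\,dx,\qquad \mathcal J(v)=\frac{p(v)^\alpha}{\mathcal A(v)}.}\tag{1}$$

The functional is minimized over

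$$K=\{v\in C(\overline\Omega)\cap W^{1,1}_{\rm loc}(\Omega):\ v\ge0,\ v\not\equiv0,\ v|_{\partial\Omega}=0,\ p(v)<\infty\}.$$

For $n=1$, (1) is the functional of Désidéri and Zolésio, written with $x$ as the parameter.

**Definition 2.1** (*Admissible shape*). A function $u\in C^\infty(\Omega)\cap C(\overline\Omega)$ is admissible if $u>0$ in $\Omega$, $u=0$ on $\partial\Omega$, and $|\nabla u|\ge c_0$ on $\{0<u<\varepsilon_0\}$ for some $c_0,\varepsilon_0>0$.

No regularity of $\partial\Omega$ is required, and the slope may be infinite there, as at a rounded leading edge. For an admissible $u$, write

$$W=W_u,\qquad X=\frac{\nabla u}{W},\qquad H=-\operatorname{div}X,\qquad Z=\{\nabla u=0\}.$$

Thus $H$ is the mean curvature (the sum of the principal curvatures). The critical set $Z$ is compact and nonempty, and on it $DX=D^2u$ and $H=-\Delta u$.

Let $\Phi_t$ be the flow of $X$. Along it, $\dot u=|\nabla u|^2/W\ge0$. Hence the compact sets $\Omega_\varepsilon=\{u\ge\varepsilon\}$ are forward invariant, and for each $t\ge0$, $\Phi_t$ is a diffeomorphism of $\Omega$ onto an open subset of $\Omega$.

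If $u\in K$, the first variation of $\mathcal J$ vanishes in all directions of $C_c^\infty(\Omega)$ iff, in the sense of distributions,

$$\boxed{\operatorname{div}(\omega X)+\mathcal C\,\omega=0,}\tag{2}$$

with $\mathcal C=p(u)/(\alpha\mathcal A(u))$. We say that $\omega$ *realizes* $u$ if $u\in K$ and $u$ is stationary for some $\alpha>0$. By mollification, (2) may be tested with any compactly supported $W^{1,1}$ function.

**Lemma 2.1.** *If a weight satisfies (2) for some constant $\mathcal C>0$, then $p(u)<\infty$. It therefore realizes $u$, with $\alpha=p(u)/(\mathcal C\mathcal A(u))$.*

*Proof.* Let $F(t)=\int\omega\,(u-t)_+$ for $0<t<\varepsilon_0$. Testing (2) with $(u-t)_+$ gives $\int_{u>t}\omega|\nabla u|^2/W=\mathcal CF(t)$. On $\{u<\varepsilon_0\}$ we have $W\le(1+c_0^{-2})|\nabla u|^2/W$. So, for almost every $t$,

$$-F'(t)=\int_{u>t}\omega\le\int_{u>t}\omega W\le(1+c_0^{-2})\,\mathcal CF(t)+\int_{u\ge\varepsilon_0}\omega W .$$

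By Gronwall's lemma $F$ stays bounded as $t\to0$, and then so does $\int_{u>t}\omega W$. ■

From here on, $f=\ln\omega$ and $g=H-\mathcal C$.

**Lemma 2.2.** *Equation (2) is equivalent to*

$$f(\Phi_tx)-f(x)=\int_0^tg(\Phi_sx)\,ds\qquad(x\in\Omega,\ t\ge0).\tag{3}$$

*In particular, it implies $g=0$ on $Z$. If $f$ is locally Lipschitz, (2) is also equivalent to $X\cdot\nabla f=g$ almost everywhere.*

*Proof.* For $\phi\in C_c^\infty(\Omega)$, let $\phi_t=\phi\circ\Phi_t^{-1}$, extended by zero. Since $\partial_t\phi_t=-X\cdot\nabla\phi_t$, equation (2) holds iff $\int\omega\phi_t=e^{-\mathcal Ct}\int\omega\phi$ for all $\phi$ and $t$. The Jacobian of $\Phi_t$ is $\exp(-\int_0^tH\circ\Phi_s\,ds)$, and a change of variables gives (3). The last assertion is the product rule. ■

**Lemma 2.3.** *Every trajectory has a limit point in $Z$. If $\psi$ is continuous on $\Omega$ and $\psi<b$ on $Z$, then for each $\varepsilon>0$ there is a constant $M$ such that*

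$$\int_s^t\psi(\Phi_rx)\,dr\le M+b\,(t-s)\qquad(x\in\Omega_\varepsilon,\ 0\le s\le t).$$

*Proof.* On a compact set disjoint from $Z$, $\dot u$ has a positive lower bound. Since $u$ is bounded, the total time that a trajectory spends in such a set is bounded, uniformly in the trajectory. This gives the first assertion. For the second, take the set $\Omega_\varepsilon\cap\{\psi\ge b\}$. ■

## 3. Global minimality, convexity and unimodality

The classical calibration argument extends Theorem 3.3 of Désidéri and Zolésio to every dimension, and adds a remainder. Let $\nu_v=(-\nabla v,1)/W_v$ be the unit normal to the graph of $v$.

**Theorem 3.1** (*Uniqueness and unimodality*). *If $\omega$ realizes $u$ with exponent $\alpha$, then $\alpha>1$ and, for every $v\in K$,*

$$\boxed{p(v)-\big(\mathcal J(u)\,\mathcal A(v)\big)^{1/\alpha}\ \ge\ D(v):=\frac12\int_\Omega\omega\,W_v\,|\nu_v-\nu_u|^2\,dx.}\tag{4}$$

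*Hence $u$ is the unique global minimizer of $\mathcal J$ in $K$.*

*Proof.* Test (2) with $(v-t)_+$ and let $t\to0$. As $p(v)<\infty$, dominated convergence gives $\int\omega X\cdot\nabla v=\mathcal C\mathcal A(v)$. Multiply the identity

$$W_v=\frac1W+X\cdot\nabla v+\frac12W_v|\nu_v-\nu_u|^2$$

by $\omega$ and integrate. With $p_0=\int\omega/W>0$, this gives

$$p(v)=p_0+\mathcal C\mathcal A(v)+D(v).$$

The choice $v=u$ yields $p_0=(1-1/\alpha)\,p(u)$, so $\alpha>1$. With $r=\mathcal A(v)/\mathcal A(u)$, concavity of $r^{1/\alpha}$ now gives

$$p(v)-D(v)=p(u)\Big(1-\frac1\alpha+\frac r\alpha\Big)\ge p(u)\,r^{1/\alpha},$$

which is (4). If $D(v)=0$, then $\nabla v=\nabla u$ almost everywhere, so $v=u$. ■

The proof uses no smoothness of $u$, so no other element of $K$ satisfies the stationarity condition.

**Remark 3.1.** Désidéri and Zolésio leave open the convexity of $\mathcal J$ for $1<\alpha<2$. It always fails. Indeed $\mathcal J(\lambda v)\sim c\lambda^{\alpha-1}$ as $\lambda\to\infty$, with $c>0$, whereas a convex function tending to infinity grows at least linearly.

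## 4. Reference case, $n=1$

Let $\Omega=(0,1)$. In this section only, $u$ need only be $C^2$, which suffices for Lemma 2.1 and Theorem 3.1.

Equation (2) reads $(\omega X)'=-\mathcal C\omega$. Thus $\omega X$ is strictly decreasing, $u$ has a single critical point $x_0$, and

$$X(x)=-\frac{\mathcal C}{\omega(x)}\int_{x_0}^x\omega .$$

It follows that $u''(x_0)=-\mathcal C$. Away from $x_0$, the weight is $C^1$ and $f'=(H-\mathcal C)/X$. Conversely, a continuous $f$ with this derivative away from $x_0$ gives a solution of (2). We have proved the following.

**Theorem 4.1.** *An admissible arc of class $C^2$ is realized by some weight iff it has a single critical point $x_0$, $\mathcal C=-u''(x_0)>0$, and the improper integrals $\int_{x_0}^x(H-\mathcal C)/X$ converge on both sides of $x_0$.*

The unimodality assumed by Désidéri and Zolésio is therefore necessary for arcs. Their construction also needs slightly more than the stated $C^2$ regularity: the integrals diverge if $H-\mathcal C=1/\big|\ln|x-x_0|\big|$ near $x_0$. Class $C^3$ is enough.

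## 5. General case, $n\ge2$; inverse problem

### 5.1. The criterion

Let $u$ be admissible, and let $\mathcal C$ be the value of $H$ at a point where $u$ is maximal. Consider the pointwise condition

$$\boxed{|H-\mathcal C|\le L\,|\nabla u|\quad\text{in a neighborhood of }Z,\text{ for some constant }L.}\tag{P}$$

Denoting by $\lambda_1\ge\dots\ge\lambda_n$ the eigenvalues of $D^2u$, consider also

$$\lambda_1+\lambda_2<0\quad\text{on }Z.\tag{S}$$

**Theorem 5.1** (*Solution of the inverse problem*). *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be simply connected and let $u$ be admissible. If $n\ge3$, assume (S). The following are equivalent:*

1. *some locally Lipschitz weight realizes $u$;*
2. *for some locally Lipschitz weight and some $\alpha>1$, $u$ is the unique global minimizer of $\mathcal J$ in $K$;*
3. *condition (P) holds.*

*In that case, the locally Lipschitz weight realizing $u$ is unique up to a constant factor iff $Z$ has zero length (one-dimensional Hausdorff measure).*

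The proof rests on three lemmas.

**Lemma 5.1.** *Condition (P) implies $\mathcal C>0$. For $n=2$, it implies (S).*

*Proof.* At a maximum, $\mathcal C=-\Delta u\ge0$. Write $H=-\sum a^{ij}\partial_{ij}u$, where

$$a^{ij}=W^{-1}\big(\delta_{ij}-W^{-2}\partial_iu\,\partial_ju\big).$$

If $\mathcal C=0$, (P) gives $H=b\cdot\nabla u$ with $b$ locally bounded. Then $u$ solves the locally uniformly elliptic equation $\sum a^{ij}\partial_{ij}u+b\cdot\nabla u=0$ and has an interior maximum. By Hopf's strong maximum principle it is constant, which is absurd. For $n=2$, (P) gives $\lambda_1+\lambda_2=-H=-\mathcal C$ on $Z$. ■

### 5.2. Division by the vector field

We use the smooth reduction theorem at a nonhyperbolic equilibrium (Shilnikov, Shilnikov, Turaev and Chua, 1998, Chapter 5), in the following special case.

*Let a $C^\infty$ vector field vanish at $q$. Suppose that its linearization has a simple eigenvalue $0$, and that the other eigenvalues have negative real parts. Then there are $C^2$ coordinates $(\sigma,\xi)\in\mathbb R\times\mathbb R^{n-1}$ centered at $q$ in which the flow reads $\dot\sigma=a(\sigma)$, $\dot\xi=A(\sigma,\xi)\,\xi$, with $a(0)=a'(0)=0$.*

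Exterior derivatives below are taken in the sense of distributions.

**Lemma 5.2.** *Assume (P) and (S). There is a 1-form $Y$ on $\Omega$ such that $Y$ and $dY$ are locally bounded and $Y(X)=g$. It can be taken $C^\infty$ if $u$ is real analytic near each of its degenerate critical points.*

*Proof.* It suffices to construct $Y$ locally. Indeed, for a smooth partition of unity $(\chi_i)$, the form $Y=\sum\chi_iY_i$ satisfies $Y(X)=g$ and $dY=\sum(d\chi_i\wedge Y_i+\chi_i\,dY_i)$.

Away from $Z$, take $Y=g|X|^{-2}\sum X_j\,dx_j$.

Near a nondegenerate critical point, the components $X_j$ are local coordinates, and $g$ vanishes at the point. Taylor's formula gives $g=\sum g_jX_j$ with $g_j$ smooth. Take $Y=\sum g_j\,dx_j$.

Now let $q$ be a degenerate critical point. By (S), $\lambda_1=0>\lambda_2$. Choose orthonormal axes that diagonalize $D^2u(q)$, with the first axis along its kernel. The reduction theorem provides a $C^2$ function $\sigma$ with $d\sigma(X)=a(\sigma)$. Differentiating this identity at $q$ gives $d\sigma(q)\,DX(q)=0$, so $d\sigma(q)$ is a nonzero multiple of $dx_1$. Hence $\sigma$ and $\tau=(X_2,\dots,X_n)$ form $C^2$ coordinates near $q$. Taylor's formula in $\tau$ gives

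$$g=g_0(\sigma)+\sum_{j\ge2}g_jX_j,\qquad g_j\in C^1 .$$

On the curve $\{\tau=0\}$ we have

$$a(\sigma)=X_1\,\partial_1\sigma,\qquad |X|=|X_1|,\tag{5}$$

so (P) yields $|g_0|\le L'|a|$. Thus $g_0=ma$ for a bounded Borel function $m$ of one variable. Set

$$Y=m(\sigma)\,d\sigma+\sum_{j\ge2}g_j\,dx_j .$$

Then $Y(X)=g$. The first term is the differential of a Lipschitz function of $\sigma$, so it is closed. Therefore $dY=\sum dg_j\wedge dx_j$ is bounded.

If $u$ is analytic near $q$, use the coordinates $(x_1,\tau)$ instead. On $\{\tau=0\}$, $g$ and $X_1$ are analytic functions of $x_1$ with $|g|\le L'|X_1|$. So $g=m(x_1)X_1$ there, with $m$ analytic. Then $g-m(x_1)X_1=\sum_{j\ge2}g_jX_j$ with $g_j$ smooth, and we take $Y=m(x_1)\,dx_1+\sum g_j\,dx_j$. ■

### 5.3. Contraction of areas and construction of the weight

The form $Y$ would be the differential of the required function $f$ if it were closed. We correct it without changing $Y(X)$.

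Assume (S), and put

$$\delta=-\max_Z(\lambda_1+\lambda_2)>0,\qquad\lambda_*=\max\big(0,\max_Z\lambda_1\big).$$

The matrix $D\Phi_t$ and its second exterior power $R_t=\Lambda^2D\Phi_t$ solve the linear equations

$$\frac d{dt}D\Phi_t=DX(\Phi_t)\,D\Phi_t,\qquad\frac d{dt}R_t=DX^{[2]}(\Phi_t)\,R_t,\tag{6}$$

where $A^{[2]}(e\wedge e')=Ae\wedge e'+e\wedge Ae'$.

Let $\ell_1\ge\ell_2$ be the two largest eigenvalues of the symmetric part of $DX$. The largest eigenvalue of the symmetric part of $DX^{[2]}$ is $\ell_1+\ell_2$. So the norms of solutions of (6) have logarithmic growth rates at most $\ell_1$ and $\ell_1+\ell_2$, respectively. These continuous functions equal $\lambda_1$ and $\lambda_1+\lambda_2$ on $Z$. By Lemma 2.3, for any $\eta>0$, the solution operators of (6) from time $s$ to time $t\ge s$ are bounded, uniformly on $\Omega_\varepsilon$, by

$$Me^{(\lambda_*+\eta)(t-s)}\qquad\text{and}\qquad Me^{(\eta-\delta)(t-s)},\tag{7}$$

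respectively.

**Lemma 5.3.** *Assume (S) and let $\Omega$ be simply connected. Let $Y$ be a 1-form such that $Y$ and $\beta=dY$ are locally bounded. Then $B=\int_0^\infty\Phi_t^*\beta\,dt$ is a locally bounded 2-form, and there is a locally Lipschitz function $f$ such that*

$$\boxed{df=Y+\iota_XB,}\tag{8}$$

*where $\iota_XB=B(X,\cdot)$. In particular, $X\cdot\nabla f=Y(X)$ almost everywhere.*

*Proof.* Take $\eta<\delta$ in (7). Since $\Omega_\varepsilon$ is forward invariant,

$$\|\Phi_t^*\beta\|_{L^\infty(\Omega_\varepsilon)}\le Me^{(\eta-\delta)t}\|\beta\|_{L^\infty(\Omega_\varepsilon)},$$

and the integral converges. Pull-back commutes with $d$, and $d\beta=0$, so $dB=0$. Moreover,

$$\Phi_s^*B=B-\int_0^s\Phi_t^*\beta\,dt .$$

Differentiating at $s=0$ in the sense of distributions gives $\mathcal L_XB=-\beta$ for the Lie derivative. Cartan's formula remains valid for distributions because $X$ is smooth. It gives

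$$d(Y+\iota_XB)=\beta+\mathcal L_XB-\iota_X\,dB=0 .$$

A closed, locally bounded 1-form on a simply connected domain is the differential of a locally Lipschitz function. Finally, $B(X,X)=0$. ■

**Proof of Theorem 5.1.** Statements 1 and 2 are equivalent by Theorem 3.1, since a minimizer is stationary.

Assume statement 1. By Lemma 2.2, the constant in (2) is the value of $H$ on $Z$, and $|g|\le|\nabla f|\,|\nabla u|$ almost everywhere. As $g$ and $\nabla u$ are continuous, (P) follows.

Assume (P). By Lemma 5.1, $\mathcal C>0$ and (S) holds. Lemmas 5.2 and 5.3 give a locally Lipschitz $f$ with $X\cdot\nabla f=g$. By Lemmas 2.2 and 2.1, $\omega=e^f$ realizes $u$.

We turn to uniqueness. Two locally Lipschitz weights realizing $u$ have the same constant $\mathcal C$. By (3), the difference $w$ of their logarithms is constant along trajectories. Lemma 2.3 then gives $w(\Omega)=w(Z)$. If $Z$ has zero length, this set has measure zero. Since it is an interval, $w$ is constant.

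If $Z$ has positive length, compactness provides a point $q\in Z$ every neighborhood of which meets $Z$ in positive length. This point is degenerate. In the coordinates $(\sigma,\tau)$ of Lemma 5.2, (5) shows that $Z=N\times\{0\}$, where $N=a^{-1}(0)$. So $N$ has positive measure in every neighborhood of $0$.

Let $\chi$ be a smooth cut-off supported in the chart and equal to $1$ near $q$, and set

$$Y_0=\chi\,\mathbf 1_N(\sigma)\,d\sigma .$$

Then $Y_0(X)=0$, and $dY_0=d\chi\wedge\mathbf 1_N(\sigma)\,d\sigma$ is bounded. Lemma 5.3 gives a locally Lipschitz $w$ with $X\cdot\nabla w=0$ and $dw=Y_0+O(|X|)$ near $q$. The set $\{\sigma\in N\}$ has positive volume in every neighborhood of $q$. On it, $|Y_0|$ is bounded below near $q$, while $X(q)=0$. Hence $w$ is not constant, and $\omega e^w$ is a second weight realizing $u$. ■

**Remark 5.1** (*Constructive form for $n=2$*). Identifying $Y$ with a vector field, (8) becomes

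$$\nabla\ln\omega=Y+b\,(-X_2,X_1),\qquad b(x)=\int_0^\infty(\operatorname{curl}Y)(\Phi_tx)\,\exp\Big(-\int_0^tH(\Phi_sx)\,ds\Big)dt .$$

This exponentially convergent integral replaces the quadrature used for arcs. It does not require locating any separatrix.

### 5.4. Smoothness of the weight

For noninteger $s$, $C^s$ denotes the local Hölder class.

**Theorem 5.2.** *In the setting of Theorem 5.1, assume (P). Suppose that $u$ is real analytic near each of its degenerate critical points, if there are any. Then $u$ is realized by a weight that is of class $C^s$ for every*

$$\boxed{s<s_*=1+\frac{\delta}{\lambda_*}.}\tag{9}$$

*This weight is always $C^1$, and it is $C^\infty$ if $\lambda_*=0$. For $n=2$, $\delta=\mathcal C$.*

*Proof.* Take $Y$ smooth in Lemma 5.2. Fix $\eta>0$ and let $\kappa=\lambda_*+\eta$. We claim that, on $\Omega_\varepsilon$,

$$|D^j\Phi_t|\le M_je^{j\kappa t}\quad(j\ge1),\qquad|D^jR_t|\le M_je^{(\eta-\delta+j\kappa)t}\quad(j\ge0).$$

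The first case of each bound is (7). For the others, argue by induction and differentiate (6) with respect to $x$. The highest derivative solves the same linear equation, with zero initial value and with a source made of lower derivatives. By the induction hypothesis, this source is $O(e^{j\kappa t})$ for $D^j\Phi_t$ with $j\ge2$, and $O(e^{(\eta-\delta+j\kappa)t})$ for $D^jR_t$ with $j\ge1$. These rates exceed the corresponding ones in (7), so variation of constants proves the claim.

By the chain rule, on any closed ball in $\Omega$,

$$\|\Phi_t^*\beta\|_{C^r}\le M_re^{(\eta-\delta+r\kappa)t}$$

for integer $r\ge0$. Interpolation between consecutive integers extends this to real $r\ge0$. If $r\lambda_*<\delta$, the exponent is negative for small $\eta$. Then $B\in C^r$, and $f\in C^{1+r}$ by (8). ■

**Remark 5.2.** Suppose that the closed graph $\Sigma$ is a smooth hypersurface with boundary, vertical tangent planes being allowed. On $\Sigma$, the equation for $f$ reads $\nabla^\Sigma u\cdot\nabla^\Sigma f=g/W$. Its coefficients are smooth up to $\partial\Sigma$, and $\nabla^\Sigma u$ is transversal to $\partial\Sigma$. Integrating along this field shows that $f$ keeps its regularity on $\Sigma$ up to the boundary.

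### 5.5. Arbitrary dimension and topology

Without (S) or simple connectedness, global obstructions appear. For nondegenerate critical points they can be listed completely, in a form modeled on the periodic-orbit criterion of Livšic (1972).

**Theorem 5.3.** *Let $\Omega$ be any bounded domain, and let $u$ be admissible with only nondegenerate critical points. Some continuous weight realizes $u$ iff both of the following hold:*

1. *$H=\mathcal C$ on $Z$;*
2. *there are numbers $c_q$, $q\in Z$, such that $\int_{-\infty}^{\infty}g(\gamma(t))\,dt=c_{q'}-c_q$ for every trajectory $\gamma$ joining a critical point $q$ to a critical point $q'$.*

*The weight is then unique up to a constant factor.*

*Proof.* Necessity follows from (3), with $c_q=f(q)$. Uniqueness follows as before from $w(\Omega)=w(Z)$, since $Z$ is finite.

Assume the two conditions. Then $\mathcal C>0$, because the maximum of $u$ is nondegenerate. On $\Omega_\varepsilon$, nondegeneracy gives

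$$|g|+|X|\le M|\nabla u|,\qquad\operatorname{dist}(u,u(Z))\le M|\nabla u|^2 .$$

Since $\dot u=|\nabla u|^2/W$, any piece of trajectory in $\Omega_\varepsilon$ between heights $h_1\le h_2$ satisfies

$$\int(|g|+|X|)\,dt\le G(h_2)-G(h_1),\qquad G(h)=M'\int_0^h\operatorname{dist}(r,u(Z))^{-1/2}\,dr.\tag{10}$$

The function $G$ is finite and continuous. So each forward trajectory has finite length and converges to a point $q(x)\in Z$. Likewise, a backward trajectory that stays in $\Omega_\varepsilon$ converges to a point of $Z$. The function

$$f(x)=c_{q(x)}-\int_0^\infty g(\Phi_tx)\,dt$$

satisfies (3). By Lemmas 2.2 and 2.1, it remains to prove that $f$ is continuous.

The local oscillation of $f$ is upper semicontinuous, and it is constant along trajectories by (3). Hence $f$ is continuous at $x$ if it is continuous at $q(x)$. We treat the critical points in decreasing order of height. Let $q\in Z$ and $h=u(q)$. By induction, $f$ is continuous on $\{u>h\}$.

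Choose $\eta>0$ so small that $\rho=G(h+\eta)-G(h)$ is less than the distance from $q$ to the other critical points. Let $x_k\to q$. Along subsequences, there are two cases.

*The trajectories from $x_k$ never reach the height $h+\eta$.* By (10) they have length at most $\rho+o(1)$, so they end at $q$ for large $k$. Then $|f(x_k)-c_q|\le\rho+o(1)$.

*They reach that height at points $y_k\to y$.* The travel times tend to infinity, since $q$ is a fixed point. The backward trajectory of $y$ is a limit of these pieces. It stays in $\{u\ge h\}$ and within distance $\rho$ of $q$, so it converges to $q$. Condition 2 gives

$$f(y)=c_q+\int_{-\infty}^0g(\Phi_ty)\,dt,$$

whence $|f(y)-c_q|\le\rho$. Also $f(y_k)\to f(y)$, and $|f(y_k)-f(x_k)|\le\rho+o(1)$.

In both cases $\limsup|f(x_k)-c_q|\le2\rho$. Letting $\eta\to0$ proves continuity at $q$. ■

At nondegenerate critical points, (P) just means that $H=\mathcal C$ on $Z$. Combining Theorems 5.1–5.3, we obtain the following.

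**Corollary 5.1.** *Let $\Omega\subset\mathbb R^2$ be simply connected, and let $u$ be admissible with only nondegenerate critical points. Some weight realizes $u$ iff $\Delta u$ takes the same value at all critical points. The weight is then unique up to a factor. It is of class $C^s$ for every $s$ less than the smallest ratio $|\lambda_2|/\lambda_1$ at a saddle point, and this ratio exceeds $1$. If there is no saddle point, the weight is $C^\infty$.*

## 6. Illustrative examples

### 6.1. Wings with an arbitrary central section

Let $U\in C^\infty([0,1])$ be positive inside the interval, with simple zeros at both ends. Fix $\mathcal C>\max|U''|$ and set

$$u=U(x_1)-\tfrac12Q(x_1)\,x_2^2,\qquad Q=\mathcal C\sqrt{1+U'^2}+\frac{U''}{1+U'^2}>0 .$$

This shape is admissible on the simply connected domain $\{0<x_1<1,\ u>0\}$. On the axis $x_2=0$,

$$H=\frac QW-\frac{U''}{W^3}=\mathcal C .$$

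Since $|\nabla u|\ge Q|x_2|$, condition (P) holds.

Thus every such profile is the central section of a surface that uniquely minimizes $\mathcal J$ for some weight. The profile may have many humps, flat parts, or a Cantor set of critical points, although by Theorem 4.1 none of these is possible for an arc. The locally Lipschitz weight is unique up to a factor iff $\{U'=0\}$ has measure zero.

### 6.2. Sharpness of the exponent $s_*$ and of hypothesis (S)

Let $\lambda,\mu>0$, with $\mu>\lambda$ if $n=2$. Choose a smooth profile $U$ on $[-2,2]$, positive inside with simple zeros at the ends, and smooth positive functions $Q_2,\dots,Q_n$, such that:

- the critical points of $U$ are $0$ and $\pm1$;
- $U=U(0)+\lambda x_1^2/2$ and $Q_2=\mu$ for $|x_1|\le1/4$;
- $Q_j(0)\ge\mu$ for all $j$, and $\mathcal C:=\sum Q_j(0)-\lambda>0$;
- $U''(\pm1)=-\mathcal C/2$ and $\sum Q_j(\pm1)=\mathcal C/2$.

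Let $\chi\ge0$ be a smooth bump, positive at $(1/2,0,\dots,0)$ and supported in a small ball around that point. For small $\epsilon\ge0$, define

$$u^\epsilon=U(x_1)-\tfrac12\sum_{j\ge2}Q_j(x_1)\,x_j^2+\epsilon\chi\,x_2^3$$

on the contractible domain $\{|x_1|<2,\ u^0>0\}$.

These shapes have two maxima and one saddle, where $\lambda_1=\lambda$ and $\lambda_2=-\mu$. They satisfy (P). The only trajectories joining critical points are the two axis segments leaving the saddle. Theorem 5.3 therefore gives unique logarithmic weights $f^\epsilon$ with $f^\epsilon(0)=0$.

Theorem 5.2, applied to a small cap around a maximum, shows that $f^\epsilon$ is smooth there. By (3), it is smooth near the axis segment $0<x_1\le1$.

Fix $\epsilon>0$ and let $w=f^\epsilon-f^0$. On the forward invariant set $\{x_1\le0\}$ the two shapes coincide, so the uniqueness argument gives $w=0$ there. Along the axis the two shapes agree to second order, and $\partial_2H$ changes by $-6\epsilon\chi/W$. Differentiate $X\cdot\nabla f=g$ with respect to $x_2$ for each shape, and subtract. For $\zeta(x_1)=\partial_2w(x_1,0,\dots,0)$, this gives

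$$U'\zeta'-Q_2\,\zeta=-6\epsilon\chi\qquad(0<x_1<1).$$

The integrating factor $E=\exp(-\int_{1/4}^{x_1}Q_2/U')$ tends to $0$ as $x_1\to1$, and $\zeta$ stays bounded. Hence

$$\zeta(1/4)=6\epsilon\int_{1/4}^1\frac{\chi E}{U'}\,dx_1>0 .$$

In the $(x_1,x_2)$-plane, for $0<x_1\le1/4$, both $w$ and $x_2x_1^{\mu/\lambda}$ are constant along trajectories. Also, $w=0$ on the axis. For small fixed $x_2\ne0$, therefore,

$$w(x_1,x_2)=w\big(\tfrac14,(4x_1)^{\mu/\lambda}x_2\big)\sim\zeta(1/4)\,x_2\,(4x_1)^{\mu/\lambda}\qquad(x_1\to0^+).$$

Since $w=0$ for $x_1\le0$, at least one of $f^0$ and $f^\epsilon$ belongs to no class $C^s$ with $s>\mu/\lambda$.

For $n=2$ we have $\mu/\lambda=s_*$, so the threshold (9) cannot be raised, whatever its value in $(1,\infty)$. For $n\ge3$ and $\mu<\lambda$, we obtain a shape that satisfies (P) and has no locally Lipschitz weight. So (S) cannot be dropped from Theorem 5.1.

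### 6.3. An annular planform

In polar coordinates, let

$$u=V(\vartheta)-\tfrac12\big(1+V''(\vartheta)\big)(r-1)^2,\qquad V=k\,(2+\cos\vartheta),$$

with $k>0$ small, on the annular domain $\{u>0\}$. There are one saddle and one maximum, and $\Delta u=-1$ at both, so (P) holds. The two halves $\gamma_1,\gamma_2$ of the unit circle are trajectories joining them.

Add $\epsilon\chi\,(r-1)^2$ to $u$, where $\chi\ge0$ is a small bump centered on $\gamma_1$. The critical points and both trajectories are unchanged, but $H$ decreases by $2\epsilon\chi/W$ along $\gamma_1$. So $\int_{\gamma_1}g$ changes and $\int_{\gamma_2}g$ does not. By Theorem 5.3, at least one of the two shapes has no continuous weight. Simple connectedness therefore cannot be dropped either.

## 7. Conclusions

Over a simply connected planar domain, the admissible surfaces that minimize $p^\alpha/\mathcal A$ for some locally Lipschitz weight are exactly those satisfying the curvature inequality (P). In contrast with arcs, they need not be unimodal. The weight is given by an explicit integral, and the length of the critical set decides its uniqueness. The same criterion holds in higher dimension under (S). For nondegenerate critical points, Theorem 5.3 covers every dimension and every domain. We have not treated degenerate critical points when (S) or simple connectedness fails, nor the regularity of the weight at the endpoint $s=s_*$.
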